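# Learnability of Influence in Networks: Short Proofs for the Threshold and Cascade Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the theorems of Narasimhan, Parkes and Singer that influence functions on a known graph with $n$ nodes and $r$ edges are PAC learnable under the Linear Threshold (LT) model with fixed thresholds and under the Independent Cascade (IC) model. For the LT model, we count cascades using Helly's theorem and a random ordering of the sample. This gives the sample complexity $\widetilde O((r+n)/\epsilon)$ without neural networks, and it avoids an incorrect step in the original proof. For the IC model, one rounding argument analyzes maximum likelihood under both partial and full observation. Under partial observation it improves the sample complexity from $\widetilde O(n^3r/\epsilon^2)$ to $\widetilde O(r/\epsilon)$. We also recover both polynomial time results for full observation, the IC result under the original assumptions on weights and seeds.

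## 1 Introduction

An influence function predicts which members of a social network will eventually adopt a behavior, given the set that adopts it first. Narasimhan, Parkes and Singer [1] asked how many cascades must be observed to learn such a function, particularly when the times of adoption are hidden. Their Theorems 1 and 2 address the LT and IC models. We prove both, with the same learning rules. Their separate result on the Voter model is not considered here.

**Main results.**

- **LT model.** The argument in [1] simulates a cascade by a neural network, invokes VC-dimension bounds for such networks, and removes the dependence on depth by induction. The inequality used in that induction is false (Section 3.3). We instead show that any $m$ cascades from one model are determined by their seeds and $O((r+n)\ln m)$ activation times. This gives the $\widetilde O((r+n)/\epsilon)$ bound of the theorem. Our hidden factor is $\ln^2((r+n)/\epsilon)$, whereas the argument in [1] claims $\ln(r+n)\ln(1/\epsilon)$.
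- **IC model.** The argument in [1] takes nine lemmas, including two covering number bounds, two regularity analyses of the log-likelihood and a Hessian computation. We use two elementary lemmas and one identity. The sample bounds improve in both observation settings, and under partial observation the weights need not be bounded away from $0$ and $1$.

Apart from elementary inequalities and polynomial time convex programming, we use only Helly's theorem and the classical double sampling bound. Both are stated where they are used.

**Related work.** He et al. [2] adapt the IC proof of [1] to randomly missing observations, with the same dependence on $n$, $r$ and $\epsilon$. Wang and Tong [3] extend the LT analysis to competing cascades, again relying on the claim that repeating a layer does not increase VC-dimension. We know of no earlier proof of the LT theorem under partial observation that avoids this claim. In a different model, Doron-Arad, Mehalel and Mossel [4] show that iterating one threshold function can raise the VC-dimension from linear to quadratic. When intermediate steps are observed, Hanneke, Mehalel and Moran [5] obtain bounds independent of the number of steps by stable compression. Our Lemma 1 is a statement of that kind, and Lemma 2 makes it usable when the steps are hidden.

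For fully observed IC cascades, Zhang et al. [6] give a closed-form estimator, with weaker assumptions and a better dependence on graph size than we prove for maximum likelihood. Section 4.4 borrows their idea of comparing seed sets with and without one node.

Our other tools also have a history. Lemma 1 and its use along a random order are the backwards analysis of randomized linear programming [7]. Describing a labeling by a predictor's mistakes is standard [8], and it has been combined with random orderings to construct sequential covers [9, 10]. The square root of the likelihood ratio is a classical device for analyzing maximum likelihood [11].

## 2 Preliminaries

The learner knows a directed graph $G=(V,E)$ with $n$ nodes and $r\ge1$ edges. An edge $(u,v)$ carries a weight $w_{uv}$ and lets $v$ influence $u$. Self-loops have no effect and are discarded. Put $N(u)=\{v:(u,v)\in E\}$ and $n_u=|N(u)|$, so that $\sum_u n_u=r$. Write $\chi_u(Z)=\mathbf 1(u\in Z)$.

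A *cascade* from a seed set $X$ is a sequence of disjoint sets $Y_0=X,Y_1,\dots,Y_n$, where $Y_t$ contains the nodes influenced at step $t$. Its final set is $Y=\bigcup_{t=0}^nY_t$. The *influence function* of a model with parameters $\mathbf w$ has coordinates $F^{\mathbf w}_u(X)=\mathbf P(u\in Y\mid X)$.

The training sample consists of $m$ independent cascades, generated with unknown parameters $\mathbf w^*$ from seed sets $X^1,\dots,X^m$ drawn from an unknown distribution $\mu$. Under *partial observation* the learner sees the pairs $(X^i,Y^i)$. Under *full observation* it sees every $Y^i_t$. The errors for the LT and IC models are, respectively,
$$\mathrm{err}^{0\text{-}1}[F]=\frac1n\sum_u\mathbf P\big(\chi_u(Y)\ne F_u(X)\big),\qquad \mathrm{err}^{\rm sq}[F]=\frac1n\sum_u\mathbf E\big(\chi_u(Y)-F_u(X)\big)^2 .$$
Given $\epsilon,\delta\in(0,1)$, a PAC learner must return an influence function of the model whose error, with probability at least $1-\delta$, is within $\epsilon$ of the smallest possible. Throughout, $C$ is a sufficiently large absolute constant and $\widetilde O$ hides logarithmic factors.

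## 3 The Linear Threshold Model

Here $\mathbf w\in\mathbb R_+^{d}$, with $d=r+n$, lists the edge weights and a threshold $k_u$ for each node. A node $u$ that is still uninfluenced joins $Y_t$ exactly when
$$\sum_{v\in N(u)\cap Y_{t-1}}w_{uv}\ \ge\ k_u .$$
Everything below also holds, with the same proof, if $Y_{t-1}$ is replaced by $Y_0\cup\dots\cup Y_{t-1}$.

**Theorem 1 (PAC learnability, LT model).** *For any $\mathbf w^*\in\mathbb R_+^d$ and any $\mu$, let*
$$m\ \ge\ C\,\frac{d\ln^2(d/\epsilon)+\ln(1/\delta)}{\epsilon}.$$
*With probability at least $1-\delta$, every $\overline{\mathbf w}\in\mathbb R_+^d$ that reproduces the final sets $Y^1,\dots,Y^m$ satisfies*
$$\mathrm{err}^{0\text{-}1}[F^{\overline{\mathbf w}}]\ \le\ \mathbf P_{X\sim\mu}\big(F^{\overline{\mathbf w}}(X)\ne F^{\mathbf w^*}(X)\big)\ \le\ \epsilon .$$
*Under full observation, such a $\overline{\mathbf w}$ can be found in polynomial time.*

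### 3.1 Proof of Theorem 1

Fix seed sets $X^1,\dots,X^m$. A *history* is a list of the $m$ cascades, with their timing, that some parameter vector generates from these seeds. We shall count histories. They appear only in the analysis, so the learner need not observe them.

Given a history, let $P^i_u\subseteq\mathbb R_+^{n_u+1}$ be the polyhedron of local parameters $((w_{uv})_{v\in N(u)},k_u)$ such that, for each step $t\in[n]$ with $u\notin Y^i_0\cup\dots\cup Y^i_{t-1}$,
$$\sum_{v\in N(u)\cap Y^i_{t-1}}w_{uv}-k_u\quad\begin{cases}\ \ge 0&\text{if }u\in Y^i_t,\\ \ \le-1&\text{if }u\notin Y^i_t.\end{cases}\tag{1}$$
This polyhedron is determined by cascade $i$ alone, and each of its points reproduces the decisions of $u$ in that cascade. The polyhedra $P^1_u,\dots,P^m_u$ have a common point, namely a large multiple of the local parameters that generated the history.

For $J\subseteq[m]$, let $\theta_u(J)$ be the unique point of least Euclidean norm in $\bigcap_{i\in J}P^i_u$, with $\theta_u(\emptyset)=0$.

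**Lemma 1 (Leaving one cascade out).** *For every history, node $u$ and $J\subseteq[m]$, at most $n_u+1$ indices $i\in J$ satisfy $\theta_u(J\setminus\{i\})\notin P^i_u$.*

*Proof.* Helly's theorem says that if finitely many convex sets in $\mathbb R^k$ have empty intersection, then so do some $k+1$ or fewer of them. The convex set $B=\{x:\|x\|_2<\|\theta_u(J)\|_2\}$ misses $\bigcap_{j\in J}P_u^j$, while the polyhedra themselves have a common point. Hence $B$ misses $\bigcap_{j\in J_0}P^j_u$ for some $J_0\subseteq J$ with $|J_0|\le n_u+1$.

If $i\in J\setminus J_0$, then $\theta_u(J\setminus\{i\})$ lies outside $B$. By uniqueness of the point of least norm it equals $\theta_u(J)$, which belongs to $P^i_u$. □

**Lemma 2 (Number of histories).** *Any $m$ seed sets have at most*
$$\Pi(m)=2\big(m(n+1)^2\big)^{2d(1+\ln m)}$$
*histories.*

*Proof.* Fix an ordering of $[m]$, and let $J_i$ be the set of indices preceding $i$. The *record* of a history is the set of triples $(i,u,\tau)$ such that $\theta_u(J_i)\notin P^i_u$ and $\tau\in\{0,\dots,n,\infty\}$ is the time at which $u$ is influenced in cascade $i$.

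1. **The ordering and the record determine the history.** Reconstruct the cascades in the given order. On reaching cascade $i$, compute each $\theta_u(J_i)$ from the earlier cascades. Then start from $X^i$ and proceed step by step. A node with a triple $(i,u,\tau)$ in the record is influenced at time $\tau$. Every other node follows the threshold rule with parameters $\theta_u(J_i)$, which lie in $P^i_u$. By (1) and induction on $t$, this recovers every $Y^i_t$.

2. **A random ordering gives a short record.** Fix a history and order $[m]$ uniformly at random. Given the set of the first $j$ indices, the $j$-th is uniform in that set. By Lemma 1, it contributes a triple for $u$ with probability at most $(n_u+1)/j$. The expected size of the record is therefore at most
$$\sum_u\sum_{j=1}^m\frac{n_u+1}{j}\le d(1+\ln m).$$
By Markov's inequality, the size is at most $s=2d(1+\ln m)$ for at least half of the orderings.

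Averaging over the finitely many histories, we find one ordering under which at least half of them have records of size at most $s$. By step 1, these records are distinct. There are $mn(n+2)$ possible triples, so there are at most $(mn(n+2)+1)^s\le(m(n+1)^2)^s$ such records. □

The count is small because a node is influenced at most once, so its whole behavior in a cascade is described by one number $\tau$.

*Proof of Theorem 1.* We use the double sampling bound [12]. Suppose a family of subsets of a finite probability space has at most $M$ traces on any $2m$ points, and $m\ge8/\epsilon$. Then the probability that $m$ independent draws all miss some member of measure greater than $\epsilon$ is at most $2M\,2^{-\epsilon m/2}$.

Apply this to the sets $\{X:F^{\mathbf w}(X)\ne F^{\mathbf w^*}(X)\}$, for $\mathbf w\in\mathbb R^d_+$. The trace of such a set on $2m$ seed sets is determined by the history of $\mathbf w$ on them. By Lemma 2, the conclusion of the theorem fails with probability at most
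$$2\,\Pi(2m)\,2^{-\epsilon m/2}=2^{\,O(d\ln^2(md))-\epsilon m/2},$$
which is at most $\delta$ for the stated $m$. The running time is treated next. □

### 3.2 Learning by linear programming under full observation

Under full observation the learner can write down (1). For each $u$ it finds a point of $\bigcap_{i=1}^m P_u^i$. This is a feasible linear program in $n_u+1$ nonnegative variables, with at most $mn$ constraints and coefficients in $\{0,\pm1\}$, so it is solvable in polynomial time [13]. By induction on $t$, the resulting parameters reproduce every training cascade.

### 3.3 Discussion of the earlier argument

Let $\mathcal F_{t,u}$ be the class of functions giving the status of $u$ after $t$ steps. The proof of Lemma 7 in [1] asserts that $\mathrm{VCdim}(\mathcal F_{t,u})\le\mathrm{VCdim}(\mathcal F_{t-1,u})$ for $t\ge3$, on the ground that the first step maps a shattered set to a shattered set. However, the image of that set varies with $\mathbf w$.

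For a counterexample, let influence flow along $s_j\to a\to b\to u$ for $j=1,\dots,9$. After two steps the status of $u$ depends on $X$ only through $X\cap\{a,b,u\}$, so $\mathrm{VCdim}(\mathcal F_{2,u})\le8$. Now let the weights $w_{as_j}$ range over $\{0,1\}$ and set all other parameters to $1$. This shows that $\mathcal F_{3,u}$ shatters the nine seed sets $\{s_j\}$.

The statement of that lemma, a VC-dimension bound of $\widetilde O(r+n)$ for the functions $F_u^{\mathbf w}$, is nevertheless true. By Lemma 2, shattering $m$ seed sets forces $2^m\le\Pi(m)$, and hence $m=O(d\ln^2d)$.

## 4 The Independent Cascade Model

Here $\mathbf w\in[0,1]^r$. A newly influenced node $v$ makes one attempt on each uninfluenced $u$ with $(u,v)\in E$, and succeeds independently with probability $w_{uv}$. As in [14], we toss all coins in advance. This gives a set $A\subseteq E$ of *live* edges, independent of $X$, with law
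$$\mathbf P_{\mathbf w}(A)=\prod_{e\in A}w_e\prod_{e\notin A}(1-w_e).\tag{2}$$
Then $Y$ consists of the nodes reached from $X$ along live edges, and $Y_1$ of the nodes outside $X$ reached in one step.

To treat both observation settings together, let $R=R(X,A)$ stand for either $Y$ or $Y_1$, and put $p^{\mathbf w}_u(X)=\mathbf P_{\mathbf w}(u\in R(X,A))$. Let $R^i$ be the value of $R$ in cascade $i$, and define
$$L(\mathbf w)=\frac1n\sum_{i=1}^m\sum_u\ln q_{iu}^{\mathbf w},\qquad q^{\mathbf w}_{iu}=\begin{cases}p_u^{\mathbf w}(X^i)&\text{if }u\in R^i,\\ 1-p_u^{\mathbf w}(X^i)&\text{if }u\notin R^i.\end{cases}$$
We allow $\ln0=-\infty$, and note that $L(\mathbf w^*)$ is almost surely finite. Up to normalization, $L$ is the *global* log-likelihood of [1] when $R=Y$, and the *local* one when $R=Y_1$.

Call $\overline{\mathbf w}\in[0,1]^r$ a global or local *ML estimate* if $L(\overline{\mathbf w})\ge L(\mathbf w^*)-1$ for the corresponding $L$. Maximizing $L$ to within $1$, over $[0,1]^r$ or any subset containing $\mathbf w^*$, produces such an estimate.

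The polynomial time result uses the following assumption from [1].

**Assumption 1.** There are $\lambda,\gamma,\kappa\in(0,1)$, with $\lambda$ and $\gamma$ known to the learner, such that:

1. $w^*_{uv}\ge\lambda$ for every edge;
2. $\prod_{v\in N(u)}(1-w^*_{uv})\ge\gamma$ for every node;
3. under $\mu$, each node is a seed independently with probability $\kappa$.

**Theorem 2 (PAC learnability, IC model).** *Let*
$$\eta=\frac{4r\ln(rm+1)+4\ln(1/\delta)+6}{m}.$$

*(a) Partial observation. For any $\mathbf w^*\in[0,1]^r$ and any $\mu$, with probability at least $1-\delta$ every global ML estimate has squared error within $\eta$ of the optimum. Thus $\widetilde O(r/\epsilon)$ cascades suffice.*

*(b) Full observation. Under Assumption 1, a local ML estimate can be computed in polynomial time. With probability at least $1-\delta$, every such estimate has squared error within $nr^2\eta/(\gamma^2\kappa(1-\kappa)^2)$ of the optimum. Thus $\widetilde O\big(nr^3/(\gamma^2\kappa(1-\kappa)^2\epsilon)\big)$ cascades suffice.*

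The corresponding bounds in [1] are $\widetilde O(n^3r/\epsilon^2)$, for weights in $[\lambda,1-\lambda]$, and $\widetilde O\big(nr^3/(\lambda^2\gamma^2\kappa^2(1-\kappa)^4\epsilon^2)\big)$.

### 4.1 Proof of Theorem 2 under partial observation

The theorem rests on two lemmas.

- The first converts high likelihood into accurate probabilities. It is all that part (a) needs.

  **Lemma 3 (Accuracy of ML estimates).** *Fix either choice of $R$, and put*
  $$D(\mathbf w)=\frac1n\sum_u\mathbf E_X\big(p^{\mathbf w}_u(X)-p^{\mathbf w^*}_u(X)\big)^2.$$
  *With probability at least $1-\delta$, every ML estimate satisfies $D(\overline{\mathbf w})\le\eta$.*

  *Proof.* Given in Section 4.2. □

- The second, which is Lemma 3 of [1], converts accurate weights into an accurate influence function.

  **Lemma 4 (Dependence on the weights).** *For all $u$, $X$ and $\mathbf w,\mathbf w'\in[0,1]^r$, we have $|F^{\mathbf w}_u(X)-F^{\mathbf w'}_u(X)|\le\|\mathbf w-\mathbf w'\|_1$.*

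  *Proof.* Given in Section 4.3. □

*Proof of Theorem 2(a).* Since $\mathbf E[\chi_u(Y)\mid X]=F_u^{\mathbf w^*}(X)$, every $\mathbf w$ satisfies
$$\mathrm{err}^{\rm sq}[F^{\mathbf w}]-\mathrm{err}^{\rm sq}[F^{\mathbf w^*}]=\frac1n\sum_u\mathbf E_X\big(F_u^{\mathbf w}(X)-F_u^{\mathbf w^*}(X)\big)^2.\tag{3}$$
In particular, $F^{\mathbf w^*}$ is optimal. When $R=Y$ the right side is $D(\mathbf w)$, so Lemma 3 gives the claim. □

### 4.2 Proof of Lemma 3

We first handle a finite grid of parameters, and then round to it. Let $K=rm$ and $\Gamma=\{0,\frac1{K+1},\dots,\frac K{K+1}\}^r$.

**Grid points.** For $p,p'\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\sqrt{pp'}+\sqrt{(1-p')(1-p)}\ \le\ \sqrt{(p+1-p')(p'+1-p)}\ \le\ 1-\tfrac12(p-p')^2.$$
With $p=p_u^{\mathbf z}(X^i)$ and $p'=p_u^{\mathbf w^*}(X^i)$, the left side is the expectation of $\sqrt{q^{\mathbf z}_{iu}/q^{\mathbf w^*}_{iu}}$ given $X^i$. Apply the AM–GM inequality over nodes, and use independence across cascades. For each fixed $\mathbf z$ we get
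$$\mathbf E\,e^{(L(\mathbf z)-L(\mathbf w^*))/2}\ \le\ \prod_{i=1}^m\mathbf E\bigg[\frac1n\sum_u\sqrt{q^{\mathbf z}_{iu}/q^{\mathbf w^*}_{iu}}\bigg]\ \le\ \big(1-\tfrac12D(\mathbf z)\big)^m\ \le\ e^{-mD(\mathbf z)/2}.$$
By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$mD(\mathbf z)\ \le\ L(\mathbf w^*)-L(\mathbf z)+2\ln(|\Gamma|/\delta)\qquad\text{for all }\mathbf z\in\Gamma.\tag{4}$$

**Rounding.** Given an ML estimate $\overline{\mathbf w}$, define $\mathbf z\in\Gamma$ by $z_e=\lceil K\overline w_e\rceil/(K+1)$. Then
$$z_e\ge\tfrac K{K+1}\,\overline w_e\qquad\text{and}\qquad 1-z_e\ge\tfrac K{K+1}\,(1-\overline w_e).$$
Since $(\frac K{K+1})^r\ge e^{-1/m}$, Eq. (2) shows that $\mathbf P_{\mathbf z}(\mathcal B)\ge e^{-1/m}\,\mathbf P_{\overline{\mathbf w}}(\mathcal B)$ for every event $\mathcal B$ concerning the live edges.

Each $q_{iu}$ is the probability of such an event, so $L(\mathbf z)\ge L(\overline{\mathbf w})-1\ge L(\mathbf w^*)-2$. Applying the same inequality to an event and its complement gives $|p^{\mathbf z}_u(X)-p_u^{\overline{\mathbf w}}(X)|\le1/m$. Hence, whenever (4) holds,
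$$D(\overline{\mathbf w})\ \le\ 2D(\mathbf z)+\frac2{m^2}\ \le\ \frac{4\ln(|\Gamma|/\delta)+6}{m}\ =\ \eta.\qquad\square$$

### 4.3 Proof of Lemma 4

We use the standard coupling. Draw independent uniform variables $U_e\in[0,1]$, and make $e$ live under $\mathbf w$ if $U_e<w_e$ and under $\mathbf w'$ if $U_e<w'_e$. The two live sets differ with probability at most $\sum_e|w_e-w'_e|$. When they agree, so do the final sets. □

### 4.4 Proof of Theorem 2 under full observation

**Accuracy.** Take $R=Y_1$, and let $g^{\mathbf w}_u(X)=\prod_{v\in N(u)\cap X}(1-w_{uv})$. Then $p_u^{\mathbf w}(X)=\mathbf 1(u\notin X)\big(1-g_u^{\mathbf w}(X)\big)$.

Suppose the conclusion of Lemma 3 holds. Fix a local ML estimate $\overline{\mathbf w}$ and an edge $(u,v)$, and put $\Delta=g_u^{\mathbf w^*}-g_u^{\overline{\mathbf w}}$. The event $u\notin X$ is independent of $\Delta(X)$, so
$$(1-\kappa)\,\mathbf E\big[\Delta(X)^2\big]\le nD(\overline{\mathbf w})\le n\eta.\tag{5}$$

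Adding $v$ to a set $Z\not\ni v$ multiplies $g_u^{\mathbf w}(Z)$ by $1-w_{uv}$. This gives the identity
$$(\overline w_{uv}-w^*_{uv})\,g_u^{\mathbf w^*}(Z)=\Delta(Z\cup\{v\})-(1-\overline w_{uv})\,\Delta(Z).$$
Assumption 1 gives $g_u^{\mathbf w^*}(Z)\ge\gamma$. By the Cauchy–Schwarz inequality,
$$\gamma^2(\overline w_{uv}-w^*_{uv})^2\le\big(|\Delta(Z\cup\{v\})|+|\Delta(Z)|\big)^2\le\frac{\kappa\,\Delta(Z\cup\{v\})^2+(1-\kappa)\,\Delta(Z)^2}{\kappa(1-\kappa)}.$$
Take $Z=X\setminus\{v\}$ with $X\sim\mu$. The last numerator then has expectation $\mathbf E[\Delta(X)^2]$, so (5) yields
$$(\overline w_{uv}-w^*_{uv})^2\le\frac{n\eta}{\gamma^2\kappa(1-\kappa)^2}$$
for every edge. By (3) and Lemma 4,
$$\mathrm{err}^{\rm sq}[F^{\overline{\mathbf w}}]-\mathrm{err}^{\rm sq}[F^{\mathbf w^*}]\le\|\overline{\mathbf w}-\mathbf w^*\|_1^2\le\frac{nr^2\eta}{\gamma^2\kappa(1-\kappa)^2}.$$

**Running time.** As in [1, 15], substitute $\beta_{uv}=-\ln(1-w_{uv})$. Assumption 1 gives $\lambda\le w^*_{uv}\le1-\gamma$, so the true vector $\boldsymbol\beta^*$ lies in the box $[\lambda,1/\gamma]^r$.

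A node of $Y_1^i$ must have a neighbor in $X^i$. Each term $\ln q_{iu}^{\mathbf w}$ is therefore $0$, $-s$ or $\ln(1-e^{-s})$, where $s$ is a nonempty sum of coordinates of $\boldsymbol\beta$. Thus $L$ is an explicit concave function on the box, with partial derivatives at most $m/\lambda$ in absolute value. The ellipsoid method [13] maximizes it to within $1$ in time polynomial in $n$, $m$, $\ln(1/\lambda)$ and $\ln(1/\gamma)$. The result is a local ML estimate. □
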